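# CALIBRATED FORECASTING AND LEARNING BY PATIENT PLAYERS

Claude

*Autonomous unpublished manuscript*

### Abstract

A finite game is repeated with perfect monitoring and discounting. Each player holds a prior belief about the others, updates it by Bayes' rule, and exactly maximizes her expected discounted payoff, breaking ties in a fixed order. No compatibility between beliefs and the truth is assumed.

This paper constructs a lottery over priors that depends only on the action sets. Whatever her payoffs, discount factor and opponents, a player who privately draws her prior from it is almost surely calibrated at every fixed horizon. She also has vanishing average regret for systematic replacements of her continuation plans, with the opponents' reactions taken into account. If all players draw independently, the empirical distribution of their continuation strategies approaches the set of correlated equilibria of the discounted repeated game. With lotteries tuned to the discount factor δ, the worst-case time scale is determined: as δ → 1, regret over T periods can be made to vanish for every payoff function exactly when (1−δ) log T → ∞.

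## 1. Introduction

Can a player who cares about the future be sure to form adequate beliefs? Can she do so while always acting optimally on the beliefs she has? Where does play go when everyone does this?

Kalai, Lehrer and Smorodinsky (1996), henceforth KLS, place two learning theorems in one diagram and ask how it might be refined. The theorem of Kalai and Lehrer (1993) allows any discount factor, but requires beliefs that merge with the truth, which a player cannot arrange on her own. The theorem of Foster and Vohra (1997) requires only calibration, which she can arrange by randomizing, but its players are myopic. This paper supplies the third row of the following table.

| Players | Condition | Can a player guarantee it alone? | Limit |
|---|---|---|---|
| Discounting | Strong merging | No | Nash play of the repeated game |
| Myopic | Naive calibration | Yes | Correlated equilibria of the stage game, in time average |
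| Discounting | Calibration and no regret for continuation plans | Yes (Theorem 1) | Correlated equilibria of the repeated game, in time average (Theorem 2) |

Throughout, action sets are finite, monitoring is perfect, and ties are broken in a fixed order. A player randomizes once, when she privately draws her prior. From then on she is an exact Bayesian optimizer.

**The Difficulty with Patience**

The argument of Foster and Vohra meets three obstacles.

First, calibration no longer suffices. In Example 1, two calibrated optimizers generate play that no correlated equilibrium generates. A patient player must also learn how others would react to her deviations.

Second, an exact optimizer cannot be told to experiment. Her own beliefs must make the experiments optimal, and we want beliefs that do not depend on her payoffs.

Third, a Bayesian knows what she will forecast after every history, and a patient one acts on this knowledge. Her actions today may therefore disclose the random draws behind tomorrow's forecasts. Yet calibration depends on keeping those draws secret.

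**Rational Learning**

Kalai and Lehrer (1993) and Nyarko (1994) obtain equilibrium from absolute continuity assumptions on priors. Nachbar (1997) and Foster and Young (2001) show how hard it is to reconcile optimization with accurate prediction. Foster and Young (2003) and Noguchi (2015) obtain approximate Nash play for discounting players, using smoothed best replies and specified learning rules or priors for all players. The Nash dynamics of Foster and Hart (2018) are myopic and use a shared forecast.

Our equilibrium conclusion is weaker than Nash convergence. In return, optimization is exact, and each player's guarantee holds against arbitrary opponents. I know of no earlier result of this kind for discounting players.

**Regret Against Opponents Who React**

Ordinary regret, as in Hart and Mas-Colell (2000), holds the opponents' actions fixed. It finds no fault with defecting forever against tit-for-tat. Regret that replays the whole game from the start cannot in general be made small (Arora, Dekel and Tewari (2012)). Positive results in reactive environments restrict the environment or the benchmark (de Farias and Megiddo (2006), Lattimore and Hutter (2011)).

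Our benchmark holds the opponents' *strategies* fixed and evaluates a deviation, with discounting, from the history actually reached. Theorem 3 shows that the time needed to make this regret small is exponential in 1/(1−δ), although the number of plans of that length is doubly exponential.

**Sources of the Method**

Randomized forecasts that pass tests on every sequence go back to Foster and Vohra (1998). Sandroni (2003) draws an entire forecasting rule at the outset. Mixing over time scales is due to Dagan et al. (2024) and Peng and Rubinstein (2024), and was applied to calibration by Peng (2025) and Fishelson et al. (2025). Lemma 2 is a perturbed-leader argument (Hannan (1957), Kalai and Vempala (2005)), applied to forecasts as in Kleinberg et al. (2023). Rare experiments go back to Baños (1968), and Lemma 1(a) is an isolation argument in the spirit of Mulmuley, Vazirani and Vazirani (1987).

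The new step is to build these devices into a single payoff-independent belief whose exact optimizer carries them out without disclosing its future draws.

## 2. Forecasting Rules and Rational Plans

Fix a player with a finite action set $A$, and let $B$ be the finite set of joint actions of her opponents, with $|A|,|B|\ge2$. Dates are $t=0,1,\dots$, and a *history* is a finite sequence in $A\times B$.

A *plan* $s$ maps histories to $A$. An *opponents' strategy* $e$ maps histories to $B$. A forecasting rule, or *belief*, $\beta$ maps histories to $\Delta(B)$. For any such map $f$, its continuation after $h$ is $(f|h)(g)=f(hg)$.

A belief is equivalent to a prior over opponents' strategies, and passing from $\beta$ to $\beta|h$ is Bayesian updating. It may treat different opponents as correlated. The beliefs we construct give positive probability to every $b\in B$ after every history.

The player has a payoff function $u:A\times B\to[0,1]$ and a discount factor $\delta\in(0,1)$. Write $\tau=1/(1-\delta)$. A plan and a belief induce a distribution $P_{s,\beta}$ on plays and a payoff
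$$U(s,\beta)=(1-\delta)\,E_{s,\beta}\sum_{t\ge0}\delta^tu(a_t,b_t).$$
Viewing $e$ as a degenerate belief defines $U(s,e)$.

**Definition 1:** Fix an order on $A$. An action is *optimal* after $h$ if it begins a plan that maximizes $U(\cdot,\beta|h)$. The *rational plan* $s_\beta$ takes the first optimal action after every history.

By dynamic programming, $s_\beta|h$ maximizes $U(\cdot,\beta|h)$ for every $h$. Optimal values are continuous in $\beta$ in the product topology, so $\beta\mapsto s_\beta$ is Borel. A *lottery* is a probability distribution over beliefs.

When all players are considered together, $S_i$ denotes the compact space of plans of player $i$, and $U_i$ her discounted payoff. Discount factors may differ across players.

**Definition 2:** A distribution $\gamma$ on $\prod_iS_i$ is a *correlated equilibrium of the repeated game* if, for every $i$ and every Borel $\varphi:S_i\to S_i$,
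$$\int\big[U_i(\varphi(s_i),s_{-i})-U_i(s)\big]\,d\gamma\le0.$$

Thus the mediator recommends entire plans at the start and then leaves. He cannot detect or punish deviations.

## 3. Calibration

Given $\beta$, $s$ and $e$, let $h_t$ be the history that $(s,e)$ produces before date $t$. Put $\beta_t=\beta|h_t$, $s_t=s|h_t$ and $e_t=e|h_t$.

For $\ell\ge1$, the player's *$\ell$-window* $w_t$ consists of the last $\ell$ entries of $h_t$ (all of them if $t<\ell$) and the restrictions of $\beta_t$ and $s_t$ to histories of length less than $\ell$. It records what she recently saw, what she expects, and what she intends.

**Definition 3:** A *checking rule* of horizon $\ell$ is any map $D$ from $\ell$-windows to subsets of $(A\times B)^\ell$. The calibration error is
$$\mathrm{Cal}^\ell_T=\sup_D\Big|\frac1T\sum_{t<T}\Big[I\big((a_j,b_j)_{j=t}^{t+\ell-1}\in D(w_t)\big)-P_{s_t,\beta_t}\big(D(w_t)\big)\Big]\Big|.$$
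The player is *calibrated* if $\mathrm{Cal}_T^\ell\to0$ for every $\ell$.

A rule skips a date by choosing the empty set. So a calibrated player passes every rule of this form that checks a positive fraction of dates, the rules KLS call attentive. The supremum is a finite maximum, since at most $T$ windows occur.

**Example 1:** Player 1 chooses $a\in\{0,1\}$. Player 2 either guesses $a$ or abstains, and gets 1 for a correct guess, 0 for a wrong one, and $1/2$ for abstaining. Player 1 gets $(3+a)/4$ if player 2 abstains, and 0 otherwise. Both discount factors are $1/2$.

Fix a normal binary sequence. Player 1 believes that player 2 will abstain as long as she has followed this sequence, and will always guess once she has not. Following it pays at least $3/4$ and leaving it pays at most $1/2$, so she follows it. Player 2 believes that he faces fair coin tosses. He always abstains, this being his first optimal action. Player 1's forecasts of play are exactly right, and player 2 is calibrated by normality. The empirical distribution of continuation plays converges to fair coin tosses against constant abstention.

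No correlated equilibrium induces this distribution. In such an equilibrium player 2, given his plan and the history, must assign probability $1/2$ to each action. Otherwise he gains by guessing once and abstaining thereafter. Given his plan, every finite string of player 1's actions therefore has positive probability, so the plan abstains after all of them. Player 1 then gains by always playing 1.

As in a self-confirming equilibrium (Fudenberg and Levine (1993)), the error lies in a belief that is never tested.

### 3.1 Switching Rules and Regret

**Definition 4:** A *switching rule* of horizon $\ell$ is any map $\varphi$ from $\ell$-windows to plans. The regret is
$$\mathrm{Reg}_T^\ell=\sup_\varphi\frac1T\sum_{t<T}\big[U(\varphi(w_t),e_t)-U(s_t,e_t)\big].$$
The player has *no regret* if $\limsup_T\mathrm{Reg}^\ell_T\le0$ for every $\ell$.

Both payoffs are computed against the opponents' true continuation strategy, including its reactions to actions that were never taken.

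**Example 2:** No single belief guarantees no regret. In matching pennies, let $e(h)$ defeat $s_\beta(h)$ after every $h$. The player earns 0, while reversing her intended action earns at least $1-\delta$. This is the argument of Oakes (1985), and it is why a lottery is needed.

## 4. Self-Calibration and Equilibrium

**Theorem 1:** *For every $A$ and $B$ there is a lottery with the following property. For every $u$, every $\delta\in(0,1)$ and every opponents' strategy $e$, a player who draws $\beta$ from the lottery and follows $s_\beta$ is almost surely calibrated and has no regret.*

By Fubini's theorem, $e$ may also be random, provided it is independent of the draw.

In the construction, time is cut into blocks. In most blocks the player believes a perturbed average of past estimates of her opponents' behavior. In a few she holds a *probe*, a belief that induces an experiment. Each block ends with a few dates whose forecasts break her ties. Experiments affect her later beliefs only after a long delay, so this effect is too small to change her choices.

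### 4.1 Blocks

Fix an integer $L\ge1$ and $\varepsilon\in(0,1/2]$, and set
$$N=(|A||B|)^{L+1},\qquad\theta=\varepsilon/N.$$
A *node* is a history of length at most $L$. The number $N\ge16$ is at least the number of nodes, and also at least $L+|B|$ and $|A|^2$. A quantity is *polynomial* if it is at most $\theta^{-c}$, where $c$ depends only on $|A|$ and $|B|$.

A *conjecture* $\psi$ is a belief restricted to histories of length less than $L$. We use the sequence form (von Stengel (1996)). For a node $g=(a_j,b_j)_{j<|g|}$ with prefixes $g^j$, and a plan $\sigma$, put
$$x^\psi(g)=\prod_{j<|g|}\psi(b_j\mid g^j),\qquad y^\sigma(g)=\prod_{j<|g|}I\big(\sigma(g^j)=a_j\big).$$
The probability of $g$ is $y^\sigma(g)x^\psi(g)$.

The vectors $x^\psi$ form a polytope $X$. It consists of all $x\ge0$ such that $x(\emptyset)=1$, the value $x(g,a,b)$ does not depend on $a$, and, writing this value as $x(g,b)$, we have $\sum_bx(g,b)=x(g)$. We identify strictly positive points of $X$ with conjectures of full support.

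Let $r(g)$ be $(1-\delta)\delta^{|g|-1}$ times the payoff of the last entry of $g$, with $r(\emptyset)=0$. Define
$$W(y,x)=\sum_gy(g)x(g)r(g),\qquad V(x)=\max_\sigma W(y^\sigma,x).$$
Then $W(y^\sigma,x)\in[0,1]$ is the discounted payoff from the first $L$ dates.

A *block* has $L$ *main dates* followed by $|B|$ *closing dates*. Number $B$ as $\{1,\dots,|B|\}$, and let $q_b(z)\in\Delta(B)$ put weight $1-z$ on $b$ and spread weight $z$ uniformly. A *block belief* is a pair $(\psi,\xi)$, where $\psi$ has full support and $\xi=(\xi_b(j,a))_{b\in B,\,j<L,\,a\in A}$ has entries in $(0,\theta/L]$. It forecasts by $\psi$ at the main dates. At the $b$-th closing date it forecasts
$$q_b\Big(\sum_{j<L}\xi_b(j,a_j)\Big),$$
where $a_0,\dots,a_{L-1}$ are the player's actions in the block. A random $\xi$ always has independent uniform entries.

Let $\sigma(\psi,\xi)$ be the backward-induction plan for one block in isolation, with ties broken in the fixed order. For $|h|<L$, let $Q(h,a)$ be the expected payoff of the whole block, discounted to its start, given $h$, the action $a$, and optimal play thereafter. The *gap* of $(\psi,\xi)$ is the minimum of $|Q(h,a)-Q(h,a')|$ over all such $h$ and all $a\ne a'$.

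Put $v(q)=\max_au(a,q)$. Actions at closing dates affect no forecasts, so a closing date with forecast $q$ yields $v(q)$. There are two cases.

* If $v$ is constant, some action pays $\max u$ against every $b$. Under any belief of full support, exactly these actions are optimal, both in a block and in the infinite game. The player always takes the first of them.
* If $v$ is not constant, choose $z_0>0$ such that every map $z\mapsto v(q_b(z))$ is affine on $[0,z_0]$. Choose $b^*$ with $v(q_{b^*}(0))=\max u$, and let $c_*$ be the absolute slope of its map. Then $c_*>0$. Otherwise some action would pay $\max u$ against a distribution of full support, and $v$ would be constant.

Call $(u,\delta)$ *regular* for $(L,\varepsilon)$ if $v$ is constant or if
$$\theta\le\min\{z_0,\ 1-\delta,\ \delta^{L+|B|}c_*\}.\tag{1}$$

We now choose the probes. Let $p(\psi,g)=E_\xi\,y^{\sigma(\psi,\xi)}(g)$, the probability that the player is willing to follow $g$. It depends on $(u,\delta)$. Take a grid of pairs $(u',\delta')$, of polynomial size, that comes within $\theta^{11}$ of every pair in the maximum norm. For each grid point and each node $g$, choose a conjecture of full support that maximizes that grid point's $p(\cdot,g)$ up to $\theta^3$.

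These conjectures are the *probes*. They form a list of polynomial length $\Lambda$ that does not depend on the true $(u,\delta)$. For the true pair, let $\rho(g)$ be the average of $p(\psi,g)$ over the list. Call $g$ *visible* if $\rho(g)\ge\theta/(2\Lambda)$. Prefixes of visible nodes are visible.

**Lemma 1:** *Let $(u,\delta)$ be regular and let $\psi$ have full support.*

*(a) If $v$ is not constant, then $P_\xi(\mathrm{gap}\le\lambda)\le\lambda\theta^{-6}$ for every $\lambda>0$.*

*(b) If $g$ is not visible, then $p(\psi,g)\le\theta$.*

**Proof:** (a) Fix $h$ and $a\ne a'$, and fix all entries of $\xi$ except $\xi_{b^*}(|h|,a)$. By (1), the closing payoffs are affine in $\xi$. The remaining entry enters $Q(h,a)$ with absolute slope $(1-\delta)\delta^{L+b^*-1}c_*\ge\theta^2$, and does not enter $Q(h,a')$. The two values are therefore within $\lambda$ with probability at most $2\lambda L\theta^{-3}$. Sum over the at most $N|A|^2/2$ choices of $h$ and $\{a,a'\}$.

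(b) If $v$ is constant, then $p(\psi,g)=\rho(g)$ and we are done. Otherwise, pass to a nearest grid point. Each $Q(h,a)$ changes by at most $(L+|B|)^2\theta^{11}\le\theta^9$. The plan at main dates is unchanged when the gap exceeds $2\theta^9$, so by (a) each value of $p$ changes by at most $2\theta^3$. If $\psi'$ is the probe chosen for this grid point and $g$, then
$$p(\psi,g)\le p(\psi',g)+5\theta^3\le\Lambda\rho(g)+5\theta^3\le\theta.\qquad\blacksquare$$

Some nodes cannot be explored by a rational player. Part (b) says that her best replies hardly use them, whatever she believes.

Let $Z$ be uniform on the relative interior of $X$ and independent of $\xi$. For $f\in X$, define
$$Y(f)=E\,y^{\sigma((1-\varepsilon)f+\varepsilon Z,\ \xi)}.$$
By Lemma 1(b), under regularity $Y(f)(g)\le\theta$ at every invisible node.

**Lemma 2:** *(a) $W(Y(f),f)\ge V(f)-4\varepsilon$ for every $f\in X$.*

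*(b) Let $M=\lceil\theta^{-4}\rceil$ and $x_1,\dots,x_M\in X$. Let $f_1\in X$ be arbitrary, and let $f_{m+1}$ be the mean of $x_1,\dots,x_m$. Then*
$$\frac1M\sum_{m=1}^MW(Y(f_m),x_m)\ge V(f_{M+1})-5\varepsilon.$$

**Proof:** Let $W_\xi(\sigma,x)$ be the payoff of the whole block, with optimal closing actions, minus the value of the closing dates at $\xi=0$. It is affine in $x$, and $\sigma(x,\xi)$ maximizes it. It is within $\theta$ of $W(y^\sigma,x)$, because $z\mapsto v(q_b(z))$ is 1-Lipschitz. Hence
$$\big|W_\xi(\sigma,(1-\varepsilon)x+\varepsilon Z)-W(y^\sigma,x)\big|\le2\varepsilon\tag{2}$$
for all $\sigma$ and $x$. This gives (a).

For (b), fix $Z$ and $\xi$. Put $x'_m=(1-\varepsilon)x_m+\varepsilon Z$ and $\sigma_m=\sigma((1-\varepsilon)f_m+\varepsilon Z,\xi)$. The plan $\sigma_{m+1}$ maximizes $\sum_{j\le m}W_\xi(\cdot,x_j')$. Induction on the number of terms gives
$$\sum_{m\le M}W_\xi(\sigma_{m+1},x'_m)\ge\max_\sigma\sum_{m\le M}W_\xi(\sigma,x'_m).$$
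Using (2) and taking expectations,
$$\frac1M\sum_mW(Y(f_{m+1}),x_m)\ge V(f_{M+1})-4\varepsilon.$$

It remains to replace $f_{m+1}$ by $f_m$. Put $\kappa=(1-\varepsilon)/m$. If $\kappa<\varepsilon$, the sets $(1-\varepsilon)f_m+\varepsilon X$ and $(1-\varepsilon)f_{m+1}+\varepsilon X$ both contain
$$(1-\varepsilon)f_m+\kappa x_m+(\varepsilon-\kappa)X.$$
Their uniform distributions are thus at total variation distance at most $1-(1-\kappa/\varepsilon)^N\le1/(\theta m)$. The bound $1/(\theta m)$ is trivial if $\kappa\ge\varepsilon$. The average cost of the replacement is at most $(1+\ln M)/(\theta M)\le2\theta\le\varepsilon$. ■

### 4.2 Epochs

An *epoch* has parameters $(L,\varepsilon,n)$. Put $J=\lceil1/\varepsilon\rceil$, $K=\lceil n^{1/3}\rceil$ and $G=\lceil\theta n\rceil$. The epoch consists of $M^J$ *seasons* of $n$ blocks each. For $i=0,\dots,J$, divide it into $M^i$ equal consecutive *intervals of level $i$*. An interval of level $i<J$ has $M$ children, and the intervals of level $J$ are the seasons.

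The following draws are made independently and in advance.

1. Each of the first $n-G$ blocks of a season is a *probe block* with probability $\theta$. All other blocks are *ordinary*. A probe block receives a uniformly chosen probe and a random $\xi$.
2. Each block receives a uniform *label* $(i,k)\in\{1,\dots,J\}\times\{1,\dots,K\}$.
3. Each interval $I$ of positive level receives $K$ independent copies $(Z_{I,k},\xi_{I,k})$ of $(Z,\xi)$.

At the end of a season, form a conjecture $\hat\psi$ from the main dates of its probe blocks. Here $\hat\psi(b\mid g)$ is the frequency with which $b$ follows $g$ among the probe blocks that begin with $g$, and is uniform if there are none. Let $\hat x_I$ be the mean of $x^{\hat\psi}$ over the seasons in $I$. Let $f_I$ be the mean of $\hat x_{I'}$ over the earlier siblings $I'$ of $I$, or a fixed point of $X$ if there are none. Put
$$x_{I,k}=(1-\varepsilon)f_I+\varepsilon Z_{I,k}.$$

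In a probe block, the player holds the block belief drawn in step 1. In an ordinary block labelled $(i,k)$, she holds $(x_{I,k},\xi_{I,k})$, where $I$ is the current interval of level $i$.

A sequence of epochs with independent draws, each ignoring the history before it, assigns a forecast to every history. It therefore defines a lottery over beliefs $\beta$, which does not depend on $(u,\delta)$.

Let $s^\circ$ be the *blockwise plan*, which follows $\sigma(\psi,\xi)$ in each block for the current block belief $(\psi,\xi)$. Unlike $s_\beta$, it makes no use of draws that belong to the future.

There is a polynomial integer $n_0\ge\theta^{-1}$ for which the next two lemmas hold. Both concern an epoch with $n\ge n_0$ for which $(u,\delta)$ is regular.

**Lemma 3:** *With probability at least $1-n^{-2}$, the plans $s_\beta$ and $s^\circ$ agree after every history at every date of the epoch.*

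**Proof:** This is immediate if $v$ is constant, so suppose it is not.

What happens in an ordinary block affects no forecast after that block. The continuation value at its end is thus the same for all plays of the block, and the optimal actions are those of the isolated block. The same holds at the closing dates of a probe block.

What happens at the main dates of a probe block affects no forecast for at least $G$ dates after the block. The continuation values at its end therefore lie in an interval of length $\delta^G\le e^{-\theta^2n}$. If the gap exceeds this number, the unique optimal action of the isolated block remains uniquely optimal at every main date.

By Lemma 1(a), the probability that some probe block lacks such a gap is at most $M^Jn\,\theta^{-6}e^{-\theta^2n}$. Since $\ln M^J$ is polynomial, this is at most $n^{-2}$ beyond a polynomial threshold. ■

**Lemma 4:** *Start the epoch from any fixed history, and let $s^\circ$ play against any fixed $e$. With probability at least $1-n^{-2}$, the regret and calibration error averaged over the epoch satisfy, for all $\ell$,*
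$$\mathrm{Reg}^\ell\le21\,\varepsilon\,\delta^{-L}+\frac{2\ell+|B|+\tau}{L},\qquad\mathrm{Cal}^\ell\le4N\sqrt\varepsilon+\frac{2\ell+|B|}{L}.$$

**Proof:** Let $x_r\in X$ represent the opponents' true continuation strategy at the start of block $r$. Let $\bar x_I$ be the mean of $x_r$ over the $n_I$ blocks of $I$. For $I$ of level $i\ge1$, put
$$y_{I,k}=y^{\sigma(x_{I,k},\xi_{I,k})},\qquad\tilde x_{I,k}=\frac{JK}{n_I}\sum_{r\in I\text{ labelled }(i,k)}x_r.$$

*Step 1: Sampling.* Within a season, let $x^\circ$ be the mean of $x_r$ over the first $n-G$ blocks. For $|g|<L$, let $c(g)$ be the number of probe blocks that begin with $g$, divided by $\theta(n-G)$. Define $c(g,b)$ in the same way, requiring also that the opponents then play $b$. Put $\alpha=\theta^2/(4L\Lambda)$. Consider the following conditions, for all seasons, intervals and indices:

* $|c(g)-\rho(g)x^\circ(g)|\le\alpha$ and $|c(g,b)-\rho(g)x^\circ(g,b)|\le\alpha$;
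* at most a fraction $2\theta$ of the blocks are probe blocks;
* $\|\tilde x_{I,k}-\bar x_I\|_\infty\le\theta$;
* $\|K^{-1}\sum_ky_{I,k}-Y(f_I)\|_\infty\le\theta$.

Under $s^\circ$, the draws of steps 1 and 2 for block $r$ are independent of the earlier play, which determines $x_r$. The first three conditions therefore concern sums of bounded martingale differences. Given the play before $I$, the vectors $y_{I,k}$ are independent with mean $Y(f_I)$.

By the Azuma–Hoeffding inequality, each scalar condition fails with probability at most $2\exp(-n^{1/3}/P)$, where $P$ is polynomial. The number of conditions is at most $M^JK$ times a polynomial. So all of them hold with probability at least $1-n^{-2}$ beyond a polynomial threshold. Assume from now on that they hold.

*Step 2: Estimates.* Let $\hat x=x^{\hat\psi}$ be a season's estimate, and let $g$ be visible with $|g|<L$. Since $c(g)\hat\psi(b\mid g)=c(g,b)$,
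$$|x^\circ(g)\hat\psi(b\mid g)-x^\circ(g,b)|\le2\alpha/\rho(g)\le\theta/L.$$
Induction along prefixes gives $|\hat x-x^\circ|\le\theta$ at visible nodes. As $G/n\le2\theta$, it follows that
$$|\hat x_I(g)-\bar x_I(g)|\le3\theta\quad\text{for every }I\text{ and every visible }g.$$
Invisible nodes have weight at most $\theta$ under $Y(f)$. Hence, for every $f\in X$,
$$\sum_gY(f)(g)\,|\hat x_I(g)-\bar x_I(g)|\le4\varepsilon.\tag{3}$$

*Step 3: Payoffs within blocks.* Let $\langle\cdot\rangle$ denote the average obtained by choosing uniformly a level $i\in\{1,\dots,J\}$, an interval $I$ of that level, and an index $k$.

Lemma 2(a) and (3), with $f=\bar x_I$, give $V(\bar x_I)\le V(\hat x_I)+8\varepsilon$. The last sampling condition and (3) give
$$\frac1K\sum_kW(y_{I,k},\bar x_I)\ge W(Y(f_I),\hat x_I)-5\varepsilon.$$
Let $\Phi_i\in[0,1]$ be the mean of $V(\hat x_I)$ over level $i$. Apply Lemma 2(b) to the children of each interval of level $i-1$. It shows that the mean of $W(Y(f_I),\hat x_I)$ over level $i$ is at least $\Phi_{i-1}-5\varepsilon$. Therefore
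$$\big\langle V(\bar x_I)-W(y_{I,k},\bar x_I)\big\rangle\le\frac1J\sum_{i=1}^J(\Phi_i-\Phi_{i-1})+18\varepsilon\le19\varepsilon.\tag{4}$$

*Step 4: Forecasts within blocks.* If $I_1,\dots,I_M$ are the children of $I$, the updating formula for a variance reads
$$\sum_m\frac{m-1}{m}\|\hat x_{I_m}-f_{I_m}\|_2^2=\sum_m\|\hat x_{I_m}\|_2^2-M\|\hat x_I\|_2^2.$$
After averaging, the right side telescopes over levels. Squared norms and distances in $X$ are at most $N$. Treating first children separately, we get
$$\langle\|\hat x_I-f_I\|_2^2\rangle\le N/M+2N/J\le3N\varepsilon,$$
and so $\langle\|\hat x_I-f_I\|_1\rangle\le2N\sqrt\varepsilon$. Now pass from $x_{I,k}$ through $f_I$, $\hat x_I$ and $\bar x_I$ to $\tilde x_{I,k}$. By (3) and the sampling conditions,
$$\Big\langle\sum_gy_{I,k}(g)\,|x_{I,k}(g)-\tilde x_{I,k}(g)|\Big\rangle\le N\varepsilon+2N\sqrt\varepsilon+5\varepsilon+\varepsilon.\tag{5}$$

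*Step 5: From blocks to dates.* Number the dates in a block from 0, and keep only the positions $j$ with $\ell\le j\le L-\ell$. The discarded dates contribute at most $(2\ell+|B|)/L$. Also replace each probe block's contribution by what it would have been, against the same $x_r$, had the block been ordinary. This changes either average by at most $4\theta\le\varepsilon$.

At a retained position of an ordinary block, the window is determined by $(I,k)$ and the history within the block.

Fix a switching rule and a position $j$. Let $y^j_{I,k}$ represent the plan that follows the block's plan for $j$ dates and then switches as the rule prescribes. The regret at this date of block $r$ is at most
$$\delta^{-j}\big[W(y^j_{I,k},x_r)-W(y_{I,k},x_r)\big]+\delta^{L-j}.$$
The bracket is linear in $x_r$, with coefficients in $[-1,1]$. Its mean over all blocks is
$$\big\langle W(y^j_{I,k},\tilde x_{I,k})-W(y_{I,k},\tilde x_{I,k})\big\rangle\le\big\langle V(\bar x_I)-W(y_{I,k},\bar x_I)\big\rangle+N\theta\le20\varepsilon,$$
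by (4). Since $\sum_j\delta^{L-j}\le\tau$, the regret bound follows.

Finally, fix a checking rule and a position $j$. The indicator of the checked event is a linear function of the values of $x_r$ at nodes of length $j+\ell$. Its forecast probability is a linear function of the values at nodes of length $j$. In their difference, the coefficient of $x_r(g)$ has absolute value at most $y_{I,k}(g)$. This linear function vanishes at $x_{I,k}$, by iterated expectations. Its mean over all blocks is thus bounded in absolute value by the left side of (5). Since $N\varepsilon+2N\sqrt\varepsilon+7\varepsilon\le4N\sqrt\varepsilon$, the calibration bound follows. ■

**Proof of Theorem 1:** Give the $n$-th epoch the parameters $(L_n,e^{-L_n^2},n)$. Let $L_n\to\infty$ so slowly that, for all large $n$, we have $n\ge n_0$ and the epoch has length at most $n^{3/2}$. This choice depends only on $A$ and $B$. The earlier epochs have total length at least $n(n-1)/2$, so each epoch is a vanishing fraction of the time before it.

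Fix $u$, $\delta$ and $e$. Since $\theta\le e^{-L_n^2}$, the pair $(u,\delta)$ is regular in all late epochs. For each $\ell$, both bounds of Lemma 4 tend to zero.

Fix a history $h$ that ends at an epoch boundary, and let $(s^\circ,e)$ play on from $h$. The history at the start of each later epoch is independent of that epoch's draws. By Lemma 4 and the Borel–Cantelli lemma, the bounds almost surely hold in all but finitely many epochs. There are countably many such $h$, so this is almost surely true for all of them at once.

By Lemma 3 and the Borel–Cantelli lemma, almost surely $s_\beta=s^\circ$ from some epoch on. The history $h$ reached by then may depend on future draws, but the previous paragraph covers every $h$. The bounds thus hold in all late epochs of the actual play. A supremum of sums is at most the sum of the suprema, and the last incomplete epoch is negligible. Averaging over epochs completes the proof. ■

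### 4.3 Convergence of Play

**Theorem 2:** *In a finite game repeated with perfect monitoring, let the players have any payoffs and any discount factors in $(0,1)$. Let them draw beliefs independently from the lotteries of Theorem 1 and follow their rational plans $s_i$. Let $\gamma_T$ be the empirical distribution of the profiles $(s_i|h_t)_i$, $t<T$. Then, almost surely, $\gamma_T$ approaches the set of correlated equilibria of the repeated game in the weak topology.*

**Proof:** Rescale payoffs to $[0,1]$. For each player, the others' plans form a strategy $e$ independent of her draw. By Theorem 1, almost surely no player has regret. By compactness, it suffices to show that every limit point $\gamma$ of $(\gamma_T)$ is then a correlated equilibrium.

Suppose $\varphi:S_i\to S_i$ depends on finitely many coordinates. Then it is a switching rule, and the integrand in Definition 2 is continuous. The required inequality follows by passing to the limit.

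Now let $\varphi$ be Borel. Each of its coordinates takes finitely many values, and so agrees with a function of finitely many coordinates outside a set of arbitrarily small $\gamma$-measure. Hence $\varphi$ is a limit in $\gamma$-probability of maps of the first kind. The inequality follows because $U_i$ is bounded and uniformly continuous. ■

The proof uses only the absence of regret, so the players need not agree on a method of achieving it. The next result shows what the guarantee gives against simple opponents.

**Corollary:** *Suppose the opponents use a behavior strategy $\pi$ that depends only on the last $k$ action profiles, for some unknown $k$. Then the player of Theorem 1 almost surely satisfies*
$$\frac1T\sum_{t<T}\|\beta(h_t)-\pi(h_t)\|_1\to0,\qquad\frac1T\sum_{t<T}\Big[\max_sU(s,\pi|h_t)-U(s_t,\pi|h_t)\Big]\to0.$$
*Thus her forecasts weakly merge with the truth, and her plan is asymptotically a best reply along a set of dates of density one.*

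**Proof:** Realize $\pi$ by drawing the values $e(h)$ independently. Let $\mathcal F_t$ be generated by $\beta$ and all $e(h)$ with $|h|<t$.

For the first claim, argue as in KLS. Check the event $\{b:\pi(b\mid h_t)>\beta(b\mid h_t)\}$, which is a function of the window. Compare calibration with the martingale law of large numbers under $\pi$.

For the second, switch to a best reply to $\pi|h_t$, again a function of the window. For any $\mathcal F_t$-measurable plans $\sigma_t$, the averages of $U(\sigma_t,e_t)-U(\sigma_t,\pi|h_t)$ tend to zero. Indeed, when payoffs are truncated to $m$ dates, these terms are bounded martingale differences along each residue class modulo $m$, and truncation costs at most $\delta^m$. Apply this to the best reply and to $s_t$, and use the absence of regret. ■

This does not conflict with the incomplete learning of Rothschild (1974), because our player's prior does not regard the environment as stationary.

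### 4.4 The Time Needed

**Theorem 3:** *Recall that $\tau=1/(1-\delta)$.*

*(a) For every $\eta\in(0,1)$ there is $C=C(\eta,|A|,|B|)$, and for every $\delta\ge1/2$ there is a lottery depending only on $\eta,\delta,A,B$, with the following property. For every $u$ there is $\delta_0(u)<1$, independent of $\eta$, such that if $\delta\ge\delta_0(u)$, then against every $e$ the rational plan satisfies*
$$P\big(\mathrm{Reg}^\ell_T\le\eta\ \text{ for all }T\ge e^{C\tau}\text{ and all }\ell\le\tau/\eta\big)\ge1-\eta.$$

*(b) Let $A=B=\{0,1\}$, $u(a,b)=b$, $\delta\ge3/4$, $C>0$ and $T\le e^{C\tau}$. For every distribution over plans, rational or not, there are an opponents' strategy and a constant switching rule whose expected average gain over $T$ dates is at least $\frac12e^{-6C-10}$.*

Consequently, as $\delta\to1$, worst-case expected regret can be made to vanish for every payoff function if and only if $(1-\delta)\log T\to\infty$. This holds for windows of any length $\ell=O(\tau)$.

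**Proof:** (a) Use epochs with $n=n_0,n_0+1,\dots$ and the fixed parameters
$$L=\big\lceil4(2/\eta+|B|+1)\tau/\eta\big\rceil,\qquad\varepsilon=\eta\delta^L/84.$$
Since $N\ge L\ge\tau$, we have $\theta\le\delta^L/\tau$. So $(u,\delta)$ is regular if $v$ is constant or if $\tau\ge\max\{1/z_0,\,2^{|B|}/c_*\}$. This defines $\delta_0(u)$.

The conclusions of Lemmas 3 and 4 hold in all epochs, except with probability at most $2\sum_{n\ge n_0}n^{-2}\le4/n_0\le\eta$. Each epoch then has regret at most $\eta/2$. After $m$ complete epochs, the next one is at most a fraction $2/m$ of the elapsed time. So $\mathrm{Reg}_T^\ell\le\eta$ once $\lceil4/\eta\rceil$ epochs are complete.

Because $\delta\ge e^{-2/\tau}$, both $1/\varepsilon$ and $J$ are bounded in terms of $\eta$ and $|B|$. Hence $1/\theta$, $M^J$ and $n_0$ are all $e^{O(\tau)}$, and so is the total length of these epochs.

(b) Let $m=\lceil2\log_2(2(T+\tau))\rceil$, and draw a password uniformly from $\{0,1\}^m$. The opponent plays 1 if the password has appeared as $m$ consecutive actions of the player, and plays 0 otherwise. Switching to a plan that enters the password pays at least $\delta^m$ at every date.

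Until the password appears, the player acts as she would against constant 0. So the opponent plays 1 at date $t$ with probability at most $t2^{-m}$. For $t<T$,
$$E\,U(s_t,e_t)\le(T+\tau)2^{-m}\le\tfrac12\,2^{-m/2}\le\tfrac12\delta^m.$$
For some password, the expected average gain is therefore at least $\delta^m/2$. Finally, $m\le(3C+5)\tau$ and $\delta\ge e^{-2/\tau}$. ■

## 5. Concluding Remarks

**Unbounded Horizons**

Definition 3 fixes the horizon before letting time pass. Some restriction of this kind is necessary. Toss a fair coin, and at every date $t$ with $(k-1)!\le t<k!$ check whether toss number $k!$ is heads. Under the correct forecast $1/2$, the absolute average error at date $k!$ tends to $1/2$ on every path. So the truth itself fails a checking rule with unbounded, overlapping horizons. Theorem 2 of the 1996 version of KLS, which equates strong merging with passing all such rules, therefore needs a restriction on the rules. It is not used here.

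**Strength of the Equilibrium**

Theorem 2 concerns the players' actual continuation strategies, off the path as well as on it. It asserts neither subgame perfection nor convergence to a single equilibrium. When discount factors are near one the equilibrium set is typically large, and the individual guarantee of Theorem 1 is then the more informative statement.

**The Scope of the Time Bound**

Theorem 3(b) concerns a guarantee against all opponents. It does not exclude faster convergence when the players' methods are coordinated. The lottery of Theorem 3(a) depends on the discount factor, while the universal lottery of Theorem 1 comes with a much slower bound. Whether one lottery achieves the optimal time scale for all discount factors remains open.
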